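# A quartic rebalancing rule for portfolio choice with unknown liquidity dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*— Optimal trading policies are usually derived from a stochastic model of trading costs. We show that, in a broad class of Merton problems, knowing this model reduces the utility lost to illiquidity by at most a constant factor. One rule suffices: minimize the current cost plus a quartic penalty on the distance to the Merton weights. Costs may be fixed, proportional, concave, convex or infinite, and may follow any adapted process. They must be charged asset by asset, be nondecreasing in trade size, and leave later prices unchanged. We assume continuous prices with bounded nondegenerate coefficients, and relative risk aversion bounded above and away from zero. The investor starts at a Merton portfolio that is strictly long in every asset and in cash, and whose share holdings diffuse. The factor depends on the liquid market and the rule, but not on the costs. For the associated problem of tracking a continuous scalar martingale from zero gap, the factor is 64/5, no policy achieves less than 4, and a convex penalty works only if it is of exactly quartic order.**

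## I. Introduction

The cost of a trade depends on spreads, fees, market depth and the availability of a counterparty, and all of these change over time. Lim and Wimonkittiwat [1] added a constant quadratic penalty on the trading rate to the Merton problem [2]. For quadratic utility they reduced the result to a tracking problem and identified a liquidity time scale. They proposed general utilities, several assets and random impact costs as the next steps. The usual way to take the last step is to specify a law for the costs and solve the resulting control problem. That law is hard to estimate, and in this paper we ask how much it is worth knowing.

We study a rule that looks only at the costs quoted now. It chooses the trade that minimizes

$$\text{cost of the trade}+\text{constant}\times(\text{remaining gap to the Merton portfolio})^4 .$$

There are three main results.

Firstly, under Assumption A below, the utility loss of this rule is at most a constant times that of any other strategy starting from the Merton portfolio (Theorem 5.1). The theorem allows several assets, general utility, non-Markovian and incomplete markets, and costs paid out of wealth. One constant serves for all frictions that are charged asset by asset, are nondecreasing in trade size, and have no lasting price effect. Costs need not be small, convex or continuous in time, and they may depend on the price path in any way. Theorem 5.2 gives the corresponding result for the model of [1].

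Secondly, for tracking a continuous scalar martingale from zero gap, the constant is $64/5$ (Theorem 4.1). Among even convex $C^1$ penalties, exactly those of quartic order give a finite constant (Theorem 4.2).

Thirdly, no policy for this tracking problem has a constant below $4$, and the quartic rule attains $4$ when frictions only ration quantities. No finite constant is possible from a nonzero initial gap, or when costs couple the assets without restriction (Theorem 6.1).

Earlier work mostly treats a specified type of friction. Small-cost expansions are known for proportional costs [3], fixed costs [4], linear impact [5], and proportional costs combined with search frictions [6]. Particular models of random liquidity are studied in [7], [8]. The closest general theory is that of Cai, Rosenbaum and Tankov [9], who obtain asymptotic lower bounds for tracking under homogeneous costs with continuous positive coefficients. For a constant quadratic cost and a general target, [10] solves the tracking problem and [11] gives non-asymptotic bounds. These results are more precise than ours within their models, but they do not provide one policy with a guarantee that is uniform over cost processes.

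Our method of proof, a potential function of the states of two strategies, comes from competitive analysis [12]. The break-even idea behind the rule is that of the rent-or-buy problem [13]. Competitive algorithms for tracking with a fixed, known switching cost appear in [14], [15], and [15] also treats martingale targets. Here the switching cost itself is the unknown. The link between fourth moments and accumulated squared tracking error is classical and is used, for example, in [16]. To our knowledge, the potential function of Section IV and the uniform bounds are new.

Section II describes the liquid market, and Section III introduces the frictions and the rule. The tracking problem is treated in Section IV and applied to portfolio choice in Section V. Lower bounds follow in Section VI and examples in Section VII.

## II. Portfolio Selection in a Liquid Market

### Asset dynamics

We work on a filtered probability space satisfying the usual conditions, over a finite horizon $[0,T]$. Let $w$ be a multidimensional Brownian motion for this filtration. The filtration may carry other information, such as news about liquidity.

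Call a positive process $Z$ *regular* if $Z(0)$ is deterministic and $dZ=Z(b\,dt+s\cdot dw)$ with $b$ and $s$ bounded and progressively measurable. We call $s$ its volatility. Products and quotients of regular processes are regular.

There are $d$ risky assets with prices $S_1,\dots,S_d$, measured in units of the risk-free asset.

### The Merton problem

The investor has initial wealth $x_0>0$ and maximizes $E\,U(X(T))$. The utility function $U\in C^2(0,\infty)$ satisfies $U'>0$ and

$$0<\gamma_1\le -xU''(x)/U'(x)\le\gamma_2 . \tag{1}$$

*Assumption A:* There are a constant $\kappa>0$, a regular process $Y$, and self-financing share holdings $n_i^*$ with wealth $X^*>0$, $X^*(0)=x_0$, such that the following hold.

- (A1) Each $S_i$ is regular, and the volatilities $\sigma_i$ satisfy $|\sum_i v_i\sigma_i|\ge\kappa|v|$ for all $v\in\mathbb R^d$.
- (A2) $Y$ and the $YS_i$ are martingales, and $Y(T)=U'(X^*(T))$.
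- (A3) The weights $y_i^*=n_i^*S_i/X^*$ and the cash weight $1-\sum_i y_i^*$ are at least $\kappa$.
- (A4) Each $n_i^*$ is regular, with volatility $\nu_i$ satisfying $|\nu_i|\ge\kappa$.

Condition (A2) is the usual first-order condition for the optimality of $n^*$. Condition (A4) says that the Merton investor always has to rebalance.

Assumption A holds for power or logarithmic utility and constant nondegenerate coefficients whenever all Merton weights, including cash, are positive. In that case $\nu_i=\sum_jy_j^*\sigma_j-\sigma_i\neq0$.

It also holds for one geometric Brownian asset with excess return $\mu>0$ if the risk tolerance $R=-U'/U''$ is $C^1$ and $R'$ stays in a compact subset of $(0,\sigma^2/\mu)$. To see this, let $\hat E_t$ be the risk-neutral conditional expectation. By the Clark–Ocone formula, the dollar holding is $(\mu/\sigma^2)\hat E_t[R]$ and its volatility is $(\mu/\sigma)\hat E_t[R'R]/\hat E_t[R]$, with $R$ and $R'$ evaluated at $X^*(T)$. This gives (A3) and (A4).

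## III. Illiquid Portfolio Selection: The Utility Model

### Liquidity costs

A *cost function* is a map $c:\mathbb R\to[0,\infty]$ with $c(0)=0$ that is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. A *friction* has two components.

- For block trades, there are stopping times $\tau_1\le\tau_2\le\cdots$, called dates, and $\mathscr F_{\tau_j}$-measurable cost functions $c_{j,i}$. Almost surely, finitely many dates fall in any bounded interval. Dates that coincide are handled in index order.
- For gradual trading, there are a continuous nondecreasing adapted clock $M$ and progressively measurable cost functions $\ell_i(t,\cdot)$.

A strategy chooses $\mathscr F_{\tau_j}$-measurable blocks $z_{j,i}$ and progressively measurable, $M$-integrable rates $\rho_i$. Its holdings and cumulative cost are

$$n_i(t)=n_i(0-)+\int_0^t\rho_i\,dM+\sum_{\tau_j\le t}z_{j,i},\qquad \Lambda(t)=\sum_i\Big(\int_0^t\ell_i(\rho_i)\,dM+\sum_{\tau_j\le t}c_{j,i}(z_{j,i})\Big).$$

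We require $\Lambda(t)<\infty$ almost surely.

This includes temporary impact of any monotone shape, spreads, fees, volume limits, random trading times and market closures. Our theorems compare two strategies at a time. They therefore also cover singular and impulse controls with finitely many blocks: take the dates to be the block times of either strategy, and let $M$ dominate both continuous variations.

Wealth is $X=x_0+\int n\cdot dS-\Lambda$. A strategy is *admissible* if $n(0-)=n^*(0)$ and $X>0$ on $[0,T]$. Its loss is

$$L(n)=E\,U(X^*(T))-E\,U(X(T)).$$

### The quartic rule

Fix an even convex $f\in C^2(\mathbb R)$ with $f(v)=av^4$ near zero, where $a>0$, and with $|f'|\le1/4$. The last condition caps the price concession when the gap is large.

Let $y_i=n_iS_i/X$ and $u_i=y_i-y_i^*$. Define the *balance* of a block $z$ and of a rate $\rho$ as

$$\sum_i\Big[\frac{c_{j,i}(z_i)}{X}+f\Big(u_i+\frac{z_iS_i}{X}\Big)-f(u_i)\Big]\qquad\text{and}\qquad\sum_i\big[\ell_i(\rho_i)+f'(u_i)S_i\rho_i\big], \tag{2}$$

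where $X$ and $u$ are evaluated before the trade.

Fix $\varepsilon_0>0$. An admissible strategy *follows the quartic rule* if, at all dates and $dM$-almost everywhere:

- (R1) it neither borrows nor sells short, and its trades have balance at most zero;
- (R2) when $|u|\le\varepsilon_0$, its trade minimizes the balance over $\mathbb R^d$.

The rule makes no reference to future costs or their law. Condition (R1) keeps the investor solvent, as the next lemma shows.

*Lemma 3.1:* Let $F=\sum_if(u_i)$. Under (R1), trading never increases $F$ and never decreases $\log X-2F$.

*Proof:* Consider a block with total cost $qX$, and put $\bar y_i=y_i+z_iS_i/X$. By (R1),

$$q\le F-\sum_if(\bar y_i-y_i^*)\le F\le\tfrac14\sum_i|u_i|\le\tfrac12 .$$

The new weights $\bar y_i/(1-q)$ are nonnegative with sum at most one, so their $\ell^1$ distance from $\bar y$ is at most $q$. Hence $\Delta F\le-q+q/4$ and

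$$\Delta\log X=\log(1-q)\ge-\tfrac32q\ge2\Delta F.$$

For gradual trading, put $dq=d\Lambda/X$. Trading contributes $dy_i=S_i\rho_i\,dM/X+y_i\,dq$. It therefore contributes $dF\le-\frac34dq$ and $d\log X=-dq$. ∎

Here are two constructions of such strategies, both for small $\varepsilon_0$.

If there are only block trades and the costs are lower semicontinuous, measurably select a minimizer of (2) over the compact set of blocks that leave all holdings and cash nonnegative. When $|u|\le\varepsilon_0$, an unconstrained minimizer moves each weight toward its target without crossing it and costs at most $XF$. It is then feasible by (A3), so (R2) holds.

If there are no blocks, $M(t)=t$, and $\ell_i=\lambda_i(t)\rho_i^2/2$ with $\int_0^Tdt/\lambda_i<\infty$, take

$$\rho_i=-\chi f'(u_i)S_i/\lambda_i,\qquad \chi=\min\{1,2y_0/\kappa\},$$

where $y_0$ is the cash weight. This is a pathwise, locally Lipschitz differential equation for holdings and cash. It preserves their signs, and Lemma 3.1 prevents wealth from reaching zero.

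## IV. Illiquid Portfolio Selection: The Tracking Model

### The tracking problem

Let $d=1$, and let the target $\xi$ be a continuous local martingale. In this section $T=\infty$ is allowed. The gap is $g=n-\xi$, with deterministic initial value $g_0$, and the objective is to minimize

$$J(n)=E\Big[\int_0^Tg^2\,d\langle\xi\rangle+\Lambda(T)\Big]. \tag{3}$$

A strategy is *greedy* for a penalty $f$ if each block minimizes $c(z)+f(g+z)$, and the rate minimizes $\ell(\rho)+f'(g)\rho$ for $dM$-almost every $t$. We consider even $C^1$ penalties with

$$4a_1v^3\le f'(v)\le4a_2v^3\quad(v\ge0),\qquad 0<a_1\le\tfrac16\le a_2. \tag{4}$$

Within these bounds, $f$ may depend on time and on the state. Put

$$C_0=\tfrac{32}5(1+6a_2),\qquad C=C_0/(6a_1).$$

The basic choice is $f(v)=v^4/6$, for which $C=64/5$. For a Brownian target, $v^4/6$ is the expected loss accumulated, without trading, while the gap first grows from $0$ to size $|v|$. The investor is thus willing to pay as much to remove a gap as it cost on average to acquire it.

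### A potential function

We compare the greedy gap $g$ with the gap $h$ of a competitor. Define

$$\psi(s)=\begin{cases}9/64,&s\le-1,\\[2pt] \frac16\big(\frac{11}{32}-s+s^3+\frac12s^4\big),&-1\le s\le\frac12,\\[2pt] 0,&s\ge\frac12,\end{cases}$$

and

$$\Phi(g,h)=g^4\big(a_2+C_0\,\psi(h/g)\big),\qquad \Phi(0,h)=0. \tag{5}$$

A move of the target shifts both gaps equally, so we write $\partial=\partial_g+\partial_h$.

*Lemma 4.1:* The function $\Phi$ is $C^1$ with locally Lipschitz gradient. It satisfies $\Phi(-g,-h)=\Phi(g,h)\ge a_2g^4$, and $\Phi_h=0$ on $\{|h|>|g|\}$. Moreover:

1. $|\nabla\Phi|\le K|g|^3$ everywhere and $|\nabla^2\Phi|\le Kg^2$ almost everywhere, where $K$ depends only on $a_2$.
2. $\frac12\partial^2\Phi\le C_0h^2-g^2$ almost everywhere.
3. For $g>0$, we have $\Phi_g\ge4a_2g^3$, $\ \partial\Phi\ge0$, and $-C_0g^3/6\le\Phi_h\le0$.

*Proof:* The function $\psi$ is continuous, and on $[-1,\frac12]$

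$$\psi'(s)=-\tfrac16(1+s)^2(1-2s)\in[-\tfrac16,0].$$

This derivative vanishes at both endpoints, so $\psi'$ is Lipschitz with compact support. The opening assertions, part 1 and the bounds on $\Phi_h$ follow.

Let $\Psi=g^4\psi(s)$ with $s=h/g$ and $g>0$. For $-1<s<\frac12$, differentiation gives

$$\begin{aligned}\Psi_g/g^3&=4\psi-s\psi'=\tfrac16\big(\tfrac{11}8-3s+s^3\big)\ge0,\\ \partial\Psi/g^3&=4\psi+(1-s)\psi'=\tfrac12\big(\tfrac18-s+s^2+s^3\big)\ge-\tfrac{13}{432},\\ \tfrac12\partial^2\Psi/g^2&=6\psi+3(1-s)\psi'+\tfrac12(1-s)^2\psi''=s^2-\tfrac5{32}.\end{aligned}$$

The first two polynomials are smallest at $s=\frac12$ and $s=\frac13$, respectively. Outside the interval, the first two quantities equal $4\psi\ge0$. The third equals $27/32$ for $s<-1$ and $0$ for $s>\frac12$, so it is always at most $s^2-5/32$.

Part 2 follows because $6a_2-\frac5{32}C_0=-1$. Part 3 follows because $C_0\le\frac{384}5a_2$, so that $\frac{13}{432}C_0<4a_2$. ∎

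The next lemma is the only place where the shape of the costs matters.

*Lemma 4.2:* Let $c$ and $\ell$ be cost functions, and let $f$ satisfy (4). If $x$ minimizes $c(x)+f(g+x)$, then for all $h$ and $\tilde x$,

$$c(x)+\Phi(g+x,h+\tilde x)-\Phi(g,h)\le C\,c(\tilde x). \tag{6}$$

If $\rho$ minimizes $\ell(\rho)+f'(g)\rho$, then for all $h$ and $\tilde\rho$,

$$\ell(\rho)+\Phi_g\,\rho+\Phi_h\,\tilde\rho\le C\,\ell(\tilde\rho). \tag{7}$$

*Proof:* If $g=0$, both left sides vanish. By symmetry we may assume $g>0$. Monotonicity of $c$ gives $-g\le x\le0$. Since $\Phi$ is nonincreasing in $h$ when its first argument is nonnegative, the case $\tilde x>0$ follows from the case $\tilde x=0$. Two cases remain.

*The competitor sells no more: $x\le\tilde x\le0$.* Shift both arguments of $\Phi$ by $\tilde x$. This does not increase $\Phi$, because $\partial\Phi\ge0$. Then lower the first argument to $g+x$. Since $\Phi_g\ge f'$, this decreases $\Phi$ by at least

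$$f(g+\tilde x)-f(g+x)\ge c(x)-c(\tilde x).$$

The left side of (6) is therefore at most $c(\tilde x)$.

*The competitor sells more: $\tilde x<x$.* Shift both arguments by $x$, which again does not increase $\Phi$. Put $G=g+x$ and $z=\min\{x-\tilde x,G\}$. Lowering the second argument to $h+\tilde x$ raises $\Phi$ by at most

$$C_0\min\Big\{\frac{G^3(x-\tilde x)}6,\frac{9G^4}{64}\Big\}\le\frac{C_0}6G^3z=Ca_1G^3z .$$

The greedy investor could have sold a further $z$ and chose not to. Hence

$$c(\tilde x)-c(x)\ge c(x-z)-c(x)\ge f(G)-f(G-z)\ge a_1\big(G^4-(G-z)^4\big)\ge a_1G^3z .$$

The left side of (6) is at most $c(x)+C(c(\tilde x)-c(x))\le Cc(\tilde x)$.

For (7), we have $\rho\le0$, and we may again assume $\tilde\rho\le0$. If $\rho\le\tilde\rho$, the left side is

$$\ell(\rho)+\tilde\rho\,\partial\Phi+(\rho-\tilde\rho)\Phi_g\le\ell(\rho)+(\rho-\tilde\rho)f'(g)\le\ell(\tilde\rho).$$

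If $\tilde\rho<\rho$, we use $|\Phi_h|\le Cf'(g)$ and $(\rho-\tilde\rho)f'(g)\le\ell(\tilde\rho)-\ell(\rho)$. The left side is then

$$\ell(\rho)+\rho\,\partial\Phi+(\rho-\tilde\rho)|\Phi_h|\le\ell(\rho)+C(\ell(\tilde\rho)-\ell(\rho))\le C\ell(\tilde\rho).\qquad∎$$

We will use Itô's formula for $\Phi$ only as an upper bound. It is justified by applying the formula to mollifications of $\Phi$. The function and its gradient converge locally uniformly. The second-order bounds in Lemma 4.1 pass to the limit because their right sides are continuous.

### Comparison with an arbitrary strategy

*Theorem 4.1:* Let the target be any continuous local martingale, let the friction be arbitrary, and let $n$ be greedy for a penalty satisfying (4). Then every strategy $\tilde n$ with the same initial gap satisfies

$$J(n)\le C\,J(\tilde n)+a_2g_0^4 .$$

In particular, if $f(v)=v^4/6$ and $g_0=0$, then $J(n)\le\frac{64}5\inf J$.

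*Proof:* Let $h=\tilde n-\xi$, and note that $\Phi(g_0,g_0)=a_2g_0^4$. Apply Itô's formula, using Lemma 4.1(2) for the second-order term and Lemma 4.2 for the trades. This gives

$$\Phi(g(t),h(t))+\int_0^tg^2d\langle\xi\rangle+\Lambda(t)\le a_2g_0^4+C\Big(\int_0^th^2d\langle\xi\rangle+\tilde\Lambda(t)\Big)-\int_0^t\partial\Phi\,d\xi .$$

Localize the last integral, take expectations, drop $\Phi\ge0$, and use monotone convergence. ∎

The fourth power cannot be replaced.

*Theorem 4.2:* Let $f$ be a fixed even convex $C^1$ function with $f(0)=0$, and let $g_0=0$. The following are equivalent.

- (a) There is $K<\infty$ such that, for all targets and frictions, strategies greedy for $f$ satisfy $J\le K\inf J$.
- (b) The ratio $f(v)/v^4$ is bounded above and away from zero on $v>0$.

*Proof:* Convexity gives $f(v)/v\le f'(v)\le f(2v)/v$ for $v>0$. So (b) implies (4), and hence (a).

Assume (a). Let $\xi$ be Brownian motion stopped when it first reaches $\pm b$. Itô's formula for $\xi^4$ shows that never trading costs $b^4/6$.

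First offer a single date, at the exit time, with a fixed fee $\phi<f(b)$. The greedy investor pays it, so $b^4/6+\phi\le Kb^4/6$. Hence $f(b)\le Kb^4/6$.

Next offer a date each time $\xi$ has moved by a further $b/m$, where $m$ is an integer, with a fixed fee $\phi>f(b)$. The greedy investor never trades. The expected number of dates is $m^2$, so closing the gap at every date costs $b^4/(6m^2)+m^2\phi$. Taking $m^2\ge2K$ and $\phi\downarrow f(b)$ gives $f(b)\ge b^4/(12Km^2)$. ∎

## V. Uniform Bounds for the Merton Problem

In a portfolio problem the two gaps do not have exactly the same volatility. Suppose that, apart from trading,

$$dg=\beta\,dt+(\zeta+\alpha)\cdot dw,\qquad dh=\tilde\beta\,dt+(\zeta+\tilde\alpha)\cdot dw,$$

and put $e=|\alpha|+|\tilde\alpha|$. By Lemma 4.1, the drift of $\Phi(g,h)$ is at most

$$|\zeta|^2(C_0h^2-g^2)+K\big[g^2e(|\zeta|+e)+|g|^3(|\beta|+|\tilde\beta|)\big]. \tag{8}$$

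On the open set $\{|h|>|g|\}$, where $\Phi_h$ vanishes, $\tilde\alpha$ and $\tilde\beta$ may be replaced by zero in this bound.

### General utility, with costs paid from wealth

*Theorem 5.1:* Assume (1) and Assumption A. There is a constant $K$, depending only on the liquid problem of Section II, on $f$ and on $\varepsilon_0$, with the following property. For every friction of Section III, every strategy $n$ that follows the quartic rule, and every admissible strategy $\tilde n$,

$$L(n)\le K\,L(\tilde n).$$

*Proof:* We stop when the rule leaves a small neighborhood of the Merton portfolio or when either wealth departs from Merton wealth. Before that time we use the potential function. We then bound the probability of stopping. Constants may change from line to line, but never depend on the friction or the strategies.

*Step 1: change of numeraire.* By (A3), $X^*$ is regular. The local martingale $YX^*$ is then regular, and hence a martingale. Define $Q$ by

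$$dQ/dP=Y(T)X^*(T)/(Y(0)x_0).$$

The change of drift is bounded, so regular processes remain regular. Under $Q$, the processes $1/X^*$ and $S_i/X^*$ are martingales. For the rest of the proof, $E$ and $w$ refer to $Q$, and we divide $L$ by $Y(0)x_0$.

For any admissible strategy, set

$$D=X/X^*,\qquad g_i=Du_i=y_i^*\big(n_i/n_i^*-D\big),\qquad dk=d\Lambda/X^*,\quad k(0-)=0 .$$

Then

$$dD=\sum_ig_i\,\sigma_i\cdot dw-dk, \tag{9}$$

so $D$ is a positive supermartingale.

Apply Itô's formula to $g_i$, using $n_i/n_i^*=D+g_i/y_i^*$. Apart from trading, $dg_i=\beta_i\,dt+(\zeta_i+\alpha_i)\cdot dw$, where $\zeta_i=-y_i^*\nu_i$ and

$$\kappa^2\le|\zeta_i|\le K,\qquad|\alpha_i|\le K(|D-1|+|g|),\qquad|\beta_i|\le K(D+|g|). \tag{10}$$

Buying $z$ shares of asset $i$ adds $zS_i/X^*$ to $g_i$. Paying $dk$ adds $y_i^*dk$ to each $g_i$.

Let $V_\gamma(D)=\int_D^1s^{-\gamma}ds$, which is convex and decreasing. By (1), the ratio $U'(sx)/U'(x)$ lies between $s^{-\gamma_1}$ and $s^{-\gamma_2}$. Integrating from $D(T)$ to $1$ and using (A2) gives

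$$E\,V_{\gamma_1}(D(T))\le L\le E\,V_{\gamma_2}(D(T)). \tag{11}$$

*Step 2: stopping.* From now on, $D,g,k,F$ refer to $n$, and $\tilde D,h,\tilde k$ refer to $\tilde n$. For small $\varepsilon>0$, let $\theta$ be the first time at which

$$F\ge\varepsilon^4,\qquad|D-1|\ge\varepsilon,\qquad\text{or}\qquad|\tilde D-1|\ge\varepsilon .$$

Let $A$ be the event that such a time exists in $[0,T]$, and put $\theta=T$ off $A$. Constants written $K_0$ do not depend on $\varepsilon$. Constants written $K$ may.

By Lemma 3.1, $F\le\varepsilon^4$ throughout $[0,\theta]$, and the blocks at $\theta$ reduce $\log D$ by at most $2\varepsilon^4$. For small $\varepsilon$ we therefore have

$$|u|+|g|+|D-1|\le K_0\varepsilon,\qquad\tfrac12\le D\le2 \tag{12}$$

on $[0,\theta]$, including between and after the blocks at $\theta$. Take $\varepsilon$ so small that $K_0\varepsilon\le\varepsilon_0$ and $f(v)=av^4$ for $|v|\le K_0\varepsilon$. Define

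$$I=E\Big[\int_0^\theta|g|^2dt+k(\theta)\Big],\qquad\tilde I=E\Big[\int_0^\theta|h|^2dt+\tilde k(\theta)\Big].$$

*Step 3: a lower bound for the competitor.* Let $V=V_{\gamma_1}$. Since $\tilde D$ is a positive supermartingale, Jensen's inequality shows that $E\,V(\tilde D(\tau))$ is nondecreasing in the stopping time $\tau$.

Before $\theta$ we have $V''(\tilde D)\ge1/K$. Also $-V'\ge1/K$ on $(0,2]$, which covers payments of any size at $\theta$. Itô's formula, (9), (A1) and localization give $\tilde I\le K\,E\,V(\tilde D(\theta))$.

The function $V(D)-(1-D)$ is nonnegative, and is at least $1/K$ when $|D-1|\ge\varepsilon$. Since $E[1-\tilde D(\theta)]\ge0$, we conclude from (11) that

$$\tilde I+Q\big(|\tilde D(\theta)-1|\ge\varepsilon\big)\le K\,E\,V(\tilde D(\theta))\le K\,L(\tilde n). \tag{13}$$

*Step 4: an upper bound for the rule.* By (9), (12) and Itô's formula, $E\,V_{\gamma_2}(D(\theta))\le KI$. The last argument of Step 3 then gives $Q(|D(\theta)-1|\ge\varepsilon)\le KI$.

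The weights of $n$ stay in the simplex. Apart from trading, $u$ and $\log D$ therefore have bounded drift and diffusion coefficients on all of $[0,T]$. On $[0,\theta]$ we have $|f'(u_i)|+f''(u_i)\le Kg_i^2$, and trading does not increase $F$. Hence

$$\varepsilon^4\,Q(F(\theta)\ge\varepsilon^4)\le E\,F(\theta)\le KI .$$

Together with (13), these bounds give $Q(A)\le K(I+L(\tilde n))$.

By Lemma 3.1, $\log D-2F$ is the sum of a nondecreasing process and an Itô process with bounded coefficients. Since $F$ is bounded and $D(\theta)\ge\frac12$, it follows that

$$E\big[D(T)^{-\gamma_2}\mid\mathscr F_\theta\big]\le K.$$

Now $V_{\gamma_2}(D)\le D^{-\gamma_2}$, $\ V_{\gamma_2}(D(\theta))\ge-1$, and $\theta=T$ off $A$. So (11) yields

$$L(n)\le E\,V_{\gamma_2}(D(\theta))+K\,Q(A)\le K\big(I+L(\tilde n)\big). \tag{14}$$

*Step 5: comparison.* It remains to show that $I\le K\tilde I$.

On $[0,\theta]$, condition (R2) applies, and each summand of (2) is minimized separately. Multiply the $i$th summand by $D$ and put $x=z_iS_i/X^*$. The minimizer lies between $0$ and $-g_i$. On that interval the expression equals, up to a constant,

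$$c_{j,i}(z_i)/X^*+aD^{-3}(g_i+x)^4 .$$

The minimum of this last expression over $\mathbb R$ is attained on the same interval. The block is therefore greedy for the penalty $aD^{-3}v^4$, with costs measured by $k$. Dividing the second expression in (2) by $X^*$ shows the same for rates. By (12), this penalty satisfies (4) with $a_1=\min\{a/8,1/6\}$ and $a_2=\max\{8a,1/6\}$.

Let $\Theta=\sum_i\Phi(g_i,h_i)$. Split each trade into the change of shares and the payment. Lemma 4.2 applies to the change of shares. The payments shift $(g_i,h_i)$ by $y_i^*(dk,d\tilde k)$, and along this shift $|\nabla\Phi|\le K_0\varepsilon^3$. The total contribution of trading therefore satisfies

$$d\Theta+dk\le C\,d\tilde k+K_0\varepsilon^3(dk+d\tilde k).$$

For the drift, apply (8) to each coordinate, with $e\le K_0(\varepsilon+|h|)$ by (10). Since $|g|\le K_0\varepsilon$, the error terms are at most

$$K_0\big[|g|^2(\varepsilon+|h|+|h|^2)+|g|^3(1+|h|)\big]\le K_0\varepsilon\big(|g|^2+|h|^2\big).$$

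Now fix $\varepsilon$ small enough to absorb the error terms in $dk$ and $|g|^2$. On $[0,\theta]$ we obtain

$$d\Theta+\tfrac12dk+\tfrac12\kappa^4|g|^2dt\le K\big(d\tilde k+|h|^2dt\big)+dN$$

for a continuous local martingale $N$. Both strategies start at the Merton portfolio, so $\Theta(0-)=0$. Since $\Theta\ge0$, localization gives $I\le K\tilde I$. Combining this with (13) and (14) proves the theorem. ∎

The theorem has several consequences.

- The competitor may be optimal for the true law of the costs and may use all information in the filtration. The rule needs only the Merton weights, its own position and the current quotes.
- Along any sequence of frictions, the loss of the rule has the same order as the optimal loss. This holds for mixtures of cost types and for arbitrarily fast changes in liquidity, whether or not that order is known.
- The optimal loss can be estimated, up to a factor independent of the friction, by simulating the rule forward in time.

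The constant $K$ depends on the horizon and is not optimized. We do not claim the value $64/5$ for it.

### Quadratic utility, with costs subtracted from the objective

In [1] there is one geometric Brownian asset with parameters $\mu$ and $\sigma>0$, and the interest rate is $r$. With dollar holding $\pi=nS$, wealth satisfies

$$dx=\{rx+\pi(\mu-r)\}dt+\pi\sigma\,dw.$$

We replace the quadratic cost of [1] by an arbitrary friction. The objective is $E[x(T)-\frac\eta2x(T)^2-\Lambda(T)]$ with $\eta>0$, over strategies with $E\int_0^T\pi^2dt<\infty$. Let $L$ be the shortfall from the Merton value.

Put $\vartheta=(\mu-r)/\sigma$. The Merton investor, whose wealth is $x^*$, holds

$$\pi^*(t)=\frac\vartheta\sigma\Big(\frac{e^{-r(T-t)}}\eta-x^*(t)\Big).$$

*Theorem 5.2:* Suppose that $\pi^*(0)\ne0$ and $\vartheta+\sigma\ne0$, and that all strategies start from the holding $\pi^*(0)$. Let $n$ be greedy for the penalty $a(\pi-\pi^*)^4/\pi^{*2}$, with $a>0$. Then $L(n)\le K\inf L$, where $K$ does not depend on the friction.

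*Proof:* By the first-order condition for $x^*$,

$$L=\tfrac\eta2E\,\delta(T)^2+E\,\Lambda(T),\qquad\delta(t)=e^{r(T-t)}(x-x^*).$$

Here $d\delta=v(\vartheta\,dt+dw)$ with $v=e^{r(T-t)}\sigma(\pi-\pi^*)$. We have $E\,\delta(T)^2\le2(1+\vartheta^2T)E\int v^2dt$. In the other direction, the drift of $e^{2\vartheta^2t}\delta^2$ is at least $v^2/2$. So $L$ is comparable, within fixed constants, to $E[\int(\pi-\pi^*)^2dt+\Lambda(T)]$.

The process $\pi^*/\pi^*(0)$ is a geometric Brownian motion with volatility $-\vartheta$. Hence $\pi^{*2}$ is a positive continuous deterministic function times an exponential martingale. Use this martingale to define a measure $Q$, and put $g=\pi/\pi^*-1$ and $dk=d\Lambda/\pi^{*2}$. Then $L$ is comparable to

$$I=E^Q\Big[\int_0^Tg^2dt+k(T)\Big].$$

In these variables $n$ is greedy for the penalty $ag^4$. Apart from trading, $dg=(1+g)(b\,dt+\zeta\,dw^Q)$, where $b$ is constant and $\zeta=\vartheta+\sigma$. The gap $h$ of a competitor satisfies the same equation.

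In (8), the errors involving $h$ occur only where $|h|\le|g|$. The drift of $\Phi(g,h)$ is thus at most

$$\zeta^2(C_0h^2-g^2)+K(|g|^3+g^4)\le\zeta^2C_0h^2-\tfrac12\zeta^2g^2+K_1\Phi,$$

by Young's inequality and $\Phi\ge a_2g^4$. Apply Itô's formula and Lemma 4.2 to $e^{K_1(T-t)}\Phi(g,h)$, and localize as before. This gives $I\le K\tilde I$. Taking the competitor to be buy-and-hold also shows that $n$ is square integrable. ∎

Consider the cost $\frac12\lambda(t)\bar\rho^{\,2}$ of [1], where $\bar\rho$ is the trading rate in dollars. For any adapted $\lambda>0$ with $\int_0^Tdt/\lambda<\infty$, the rule is

$$\bar\rho(t)=\frac{4a}{\lambda(t)}\,\frac{(\pi^*(t)-\pi(t))^3}{\pi^*(t)^2}.$$

No Riccati equation or forecast of $\lambda$ is needed.

## VI. Lower Bounds

We return to (3), with $\xi=-w$ and $T=1$. A *policy* chooses each trade from the target path and the friction observed so far, possibly with independent randomization. It is told neither the later dates and costs nor their law. Its *ratio* is the supremum over frictions of $J(\text{policy})/\inf J$. We say that a friction *rations* if its costs take only the values $0$ and $\infty$.

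*Theorem 6.1:*

- (a) Let $g_0=0$. Every policy has ratio at least $4$, even over rationing frictions. Under any rationing friction, strategies greedy for $v^4/6$ satisfy $J\le4\inf J$.
- (b) If $g_0=1$, every policy has infinite ratio.
- (c) Let the target be planar Brownian motion, with $g_0=0$ and running loss $|g|^2dt$. If arbitrary convex costs $c:\mathbb R^2\to[0,\infty]$ with $c(0)=0$ are allowed, every policy has infinite ratio.

*Proof:* (a) *Lower bound.* All frictions used here offer a free block at time $0$. Suppose that the policy uses it to create a gap $x$ with $Ex^2>0$. Offer nothing more until time $\delta$, and then free blocks on a grid of mesh $\delta^2$. The policy loses at least $\delta Ex^2$, while $\inf J\le\delta^2$. A finite ratio therefore requires $x=0$.

Now let $M(t)=\max_{s\le t}(w(s)-2b)^+$, and let $\ell$ be zero on $[-1,0]$ and infinite elsewhere. The process $B=w-M$ is Brownian motion reflected downward at $2b$. Let $\theta$ be its hitting time of $-\delta$. From $\theta$ onward, offer free blocks on an arbitrarily fine grid.

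Before $\theta$, the gap of the policy is at least $B$. A competitor who sells $b$ at time $0$, and then sells at the maximal rate, has gap $B-b$. The ratio is therefore at least

$$E\int_0^{\theta\wedge1}(B^+)^2dt\ \Big/\ E\int_0^{\theta\wedge1}(B-b)^2dt .$$

By Brownian scaling, the truncation at $1$ disappears as $b\to0$ with $\delta/b$ fixed. The expected occupation density of $B$ before $\theta$ is $2(x+\delta)$ on $[-\delta,0]$ and $2\delta$ on $[0,2b]$. As $\delta/b\to0$, the quotient tends to

$$\int_0^{2b}x^2dx\ \Big/\int_0^{2b}(x-b)^2dx=4 .$$

*Upper bound.* Put $v=2g-3h$ and

$$\hat\Phi=\tfrac1{18}g^4+\tfrac49\big((gv)^+\big)^2.$$

This function is even, nonnegative and $C^1$, with locally Lipschitz gradient. For $g>0$,

$$\hat\Phi_g\ge0,\qquad\hat\Phi_h\le0,\qquad\partial\hat\Phi=\tfrac29g(g-2v^+)^2\ge0 .$$

Moreover, $\frac12\partial^2\hat\Phi$ equals $4h^2-g^2$ if $v>0$, and equals $g^2/3\le4h^2-g^2$ if $v<0$.

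Repeat the proof of Lemma 4.2, with all finite costs equal to zero. If the competitor sells no more than the greedy investor, $\hat\Phi$ does not increase. A larger free block sale is possible only if the greedy investor closes the gap, and then $\hat\Phi$ becomes zero. A faster free selling rate is impossible when $g>0$. So trading never increases $\hat\Phi$, and the proof of Theorem 4.1 gives the constant $4$.

(b) At time $0$, offer a block at cost $\delta^{3/2}|z|$. In one friction this is followed immediately by a free block, and in the other it is not. Both offer free blocks on a grid of mesh $\delta^2$ from time $\delta$. The optimal losses are at most $\delta^2$ and $\delta^{3/2}+\delta^2$, respectively.

The first trade $x$ of the policy has the same law in both frictions. If $E|x|\ge\frac12$, it loses at least $\delta^{3/2}/2$ in the first. Otherwise it loses at least $\delta E(1+x)^2\ge\delta/4$ in the second. Let $\delta\to0$.

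(c) Place two consecutive dates at each time $j/N$, for $0<j<N$. The first permits only free trades along $(1,0)$, and the second only free trades along $(1,\pm\alpha)$. A competitor who knows the signs can close the gap each time and loses $1/N$.

Draw the signs fairly and independently of everything else, and suppose that the average loss of the policy is at most $1$. Let $g$ and $g^+$ be its gaps before and after a second trade, and let $\|\cdot\|$ be the $L^2$ norm. The loss over the next interval shows that $\|g_1^+\|^2\le N$. Also

$$g_2^+\mp\alpha g_1^+=g_2\mp\alpha g_1,$$

and the sign is independent of $g$. Hence $\|g_2^+\|\ge\|g_2\|-\alpha\sqrt N$.

The first trade does not change $g_2$, and between dates $Eg_2^2$ grows at unit rate. As $\alpha\to0$, the average loss is therefore at least $\frac12-o(1)$. Whether or not the average exceeds $1$, for small $\alpha$ some sequence of signs gives a loss of at least $\frac13$. The ratio is thus at least $N/3$. ∎

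## VII. Examples

### Example 1: constant costs

The constant $64/5$ guards against adverse cost processes. In the standard models the rule does much better.

Let the target be standard Brownian motion and take $f(v)=v^4/6$. The table gives the long-run loss per unit of time. The optimal values are classical; see [9]. Here $\Gamma$ is Euler's gamma function.

| Cost | Action of the rule | Loss of the rule | Optimal loss | Ratio |
|---|---|---|---|---|
| Fee $\phi$ | Reset to $0$ at $\pm(6\phi)^{1/4}$ | $\sqrt{2\phi/3}$ | $\sqrt{2\phi/3}$ | $1$ |
| $p$ per share | Reflect at $\pm(3p/2)^{1/3}$ | $\frac23(3p/2)^{2/3}$ | $(3p/4)^{2/3}$ | $1.06$ |
| $\lambda\rho^2$ | $\rho=-g^3/(3\lambda)$ | $\frac32\sqrt{6\lambda}\,\Gamma(\frac34)/\Gamma(\frac14)$ | $\sqrt\lambda$ | $1.24$ |

With boundary $b$, the losses in the first two rows are $b^2/6+\phi/b^2$ and $b^2/3+p/(2b)$. In the third row the stationary density is proportional to $e^{-g^4/(6\lambda)}$, and the mean trading cost is $\frac12Eg^2$.

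The third row also recovers the liquidity time scale of [1]. The target needs time of order $g^2$ to move a distance $g$, while the rule needs time of order $\lambda/g^2$ to halve a gap of that size. The two agree when both are of order $\sqrt\lambda$.

### Example 2: linear impact independent of the target's noise

More information about the type of friction gives a better constant, still without a forecast. Let $d\xi=\sigma(t)dw$ and $g_0=0$, and let the cost be $\lambda(t)\rho^2dt$. Suppose that $\sigma$ and $\lambda$ are deterministic but are revealed only as time passes, with $\sigma^2$ and $1/\lambda$ integrable on $[0,T]$. Coefficients independent of $w$ are covered by conditioning.

*Proposition 7.1:* Let $v$ solve the forward equation $\dot v=\sigma^2-v^2/\lambda$ with $v(0)=0$. Then the rate $\rho=-vg/(2\lambda)$ loses at most $25/16$ times as much as an optimal investor who knows the whole paths of $\sigma$ and $\lambda$.

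*Proof:* Both $Eg^2$ and $v$ solve $\dot m=\sigma^2-vm/\lambda$ with $m(0)=0$, so they are equal. The equation for $v^2$ gives $\int v^3/\lambda\le\int\sigma^2v$. Hence

$$J=\int_0^T\Big(\sigma^2v+\frac{v^3}{4\lambda}\Big)dt\le\frac54\int_0^T\sigma^2v\,dt .$$

By completion of squares, $\inf J=\int\sigma^2P\,dt$, where $P\ge0$ solves $\dot P=P^2/\lambda-\sigma^2$ with $P(T)=0$. Finally,

$$\frac d{dt}\Big(vP-\frac{P^2}8\Big)=\frac54\sigma^2P-\sigma^2v-\frac P\lambda\Big(v-\frac P2\Big)^2 .$$

The left side integrates to $P(0)^2/8\ge0$. Therefore $\int\sigma^2v\le\frac54\int\sigma^2P$. ∎

For constant coefficients, $v=\sigma\sqrt\lambda\tanh(\sigma t/\sqrt\lambda)$. This has the form found in [1], with elapsed time in place of remaining time.

## VIII. Conclusion

An investor who starts at a diffusing Merton portfolio can keep the loss from illiquidity within a constant factor of its minimum without modeling liquidity. Under the assumptions of Sections II and III, it is enough to weigh the current cost against the fourth power of the gap.

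Three questions remain open. The best constant for the tracking problem lies between $4$ and $64/5$, and we have determined it only for rationing frictions. Impact that persists after a trade is not covered. Finally, our costs may jump but our prices may not, so the case of simultaneous jumps proposed in [1] lies outside these results. A price jump opens a gap at once, and Theorem 6.1(b) suggests that a model of liquidity can then be worth more than any constant factor.

## References

[1] A. E. B. Lim and P. Wimonkittiwat, "Dynamic portfolio choice with market impact costs," *Proc. 50th IEEE Conference on Decision and Control and European Control Conference*, 2011.

[2] R. C. Merton, "Optimum consumption and portfolio rules in a continuous-time model," *Journal of Economic Theory*, vol. 3, 1971.

[3] K. Janeček and S. E. Shreve, "Asymptotic analysis for optimal investment and consumption with transaction costs," *Finance and Stochastics*, vol. 8, 2004.

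[4] A. Altarovici, J. Muhle-Karbe, and H. M. Soner, "Asymptotics for fixed transaction costs," *Finance and Stochastics*, vol. 19, 2015.

[5] L. Moreau, J. Muhle-Karbe, and H. M. Soner, "Trading with small price impact," *Mathematical Finance*, vol. 27, 2017.

[6] T. U. Gang and J. H. Choi, "Unified asymptotics for investment under illiquidity: transaction costs and search frictions," arXiv:2407.13547, 2024.

[7] R. Almgren, "Optimal trading with stochastic liquidity and volatility," *SIAM Journal on Financial Mathematics*, vol. 3, 2012.

[8] J.-P. Fouque, S. Jaimungal, and Y. F. Saporito, "Optimal trading with signals and stochastic price impact," arXiv:2101.10053, 2021.

[9] J. Cai, M. Rosenbaum, and P. Tankov, "Asymptotic lower bounds for optimal tracking: a linear programming approach," *Annals of Applied Probability*, vol. 27, 2017.

[10] P. Bank, H. M. Soner, and M. Voß, "Hedging with temporary price impact," *Mathematics and Financial Economics*, vol. 11, 2017.

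[11] M. Nutz and M. Voss, "The convergence rate of stochastic tracking with application to optimal execution," arXiv:2608.29468, 2026.

[12] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, vol. 28, 1985.

[13] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, "Competitive snoopy caching," *Algorithmica*, vol. 3, 1988.

[14] N. Chen, G. Goel, and A. Wierman, "Smoothed online convex optimization in high dimensions via online balanced descent," *Conference on Learning Theory*, 2018.

[15] N. Bhuyan, D. Mukherjee, and A. Wierman, "Best of both worlds guarantees for smoothed online quadratic optimization," *International Conference on Machine Learning*, 2024.

[16] M. Fukasawa, "Efficient discretization of stochastic integrals," *Finance and Stochastics*, vol. 18, 2014.
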